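# The Price of a Markov Policy in Reward-free Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miryoosefi and Jin reduced constrained reinforcement learning (RL) to reward-free RL with an overhead of $\tilde O(H^2/\epsilon^2)$ episodes, however many states and actions there are. Their reduction returns a mixture of policies, although a single Markov policy with the same value always exists. This paper determines the overhead of returning a Markov policy: it is $H^{4\pm o(1)}/\epsilon^2$, up to a logarithmic factor. Our main result is the lower bound. It holds for every learner, even one that is handed an exactly optimal policy for every scalarization at every state. The matching upper bound comes from a simple meta-algorithm whose oracle must have accuracy $O(\epsilon/H)$ after any roll-in. We show that this accuracy is also necessary.

## 1 Introduction

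A convenient way to handle constraints in RL is to pass all the hard work to an unconstrained solver. Miryoosefi and Jin [11] gave a clean version of this idea. A reward-free solver explores once, and then supplies a near-optimal policy for each linear combination of the $d$ objectives. A further $\tilde O(H^2/\epsilon^2)$ episodes bring the expected return within $\epsilon$ of any attainable convex target set. This overhead does not involve the numbers of states and actions, which is why the reduction applies under function approximation.

The output, however, is a *mixture*: one policy is drawn at the start of an episode and followed to the end. Policies in [11] are defined to be *Markov*, so that the action distribution depends only on the current step and state. Every mixture has the same value as some Markov policy [4], but the conversion uses state occupancies, which the reduction never learns. It is therefore natural to ask whether the reduction can be improved to return a Markov policy at the same cost.

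**Contribution.** We show that it cannot, and we identify the correct cost.

- *Lower bound.* A Markov output requires $H^{4-o(1)}/\epsilon^2$ episodes on a family where reward-free RL requires none (Theorem 5).
- *Upper bound.* An overhead of $\tilde O(H^4/\epsilon^2)$ suffices, with no dependence on $d$ or on the numbers of states and actions. The oracle must remain accurate when started in the middle of an episode (Theorem 3).
- *Oracle accuracy.* The accuracy $O(\epsilon/H)$ used in the upper bound cannot be relaxed by more than a constant factor (Theorem 6).

### 1.1 Related work

| | Oracle | Output | Overhead |
|---|---|---|---|
| Miryoosefi and Jin [11] | $\epsilon/2$-accurate at $s_1$ | mixture | $\tilde O(H^2/\epsilon^2)$ |
| Theorem 3 | $\epsilon/(12H)$-accurate under restarts | Markov | $\tilde O(H^4/\epsilon^2)$ |
| Theorem 5 | exact | Markov | at least $H^{4-o(1)}/\epsilon^2$ |
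| Theorem 6 | $300\epsilon/H$-accurate under restarts | Markov | unbounded |

**Reductions for constrained RL.** Game-theoretic reductions give guarantees for an average of policies [7, 10, 11, 17, 18], as does the recent near-optimal tabular algorithm of [8]. Cai et al. [3] reduce the number of policies in the mixture to $d+1$.

**Single-policy guarantees.** Last-iterate methods avoid mixtures in tabular models, in structured models, or under assumptions on the policy class [5, 9, 12, 16]. They require more access to the problem than a reward-free oracle provides. We know of no earlier determination of the overhead studied here.

**Techniques.** Our algorithm combines Blackwell's projection rule [2] with step-by-step training from imitation learning [13, 15]. The lower bound borrows two ideas. Hiding a latent state behind a random encoding comes from rich-observation lower bounds [6, 14]. Concentrating noise on the next undiscovered link of a chain comes from stochastic optimization [1]. The new difficulty is that a learner with Euclidean error tolerance may skip a constant fraction of the links.

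## 2 Preliminaries and problem setup

A vector-valued MDP (VMDP) has finite state and action sets, horizon $H$, unknown step-dependent transitions, and a fixed initial state $s_1$. Each step yields an observed return in the Euclidean unit ball $\mathcal B(1)\subset\mathbb R^d$. All norms are Euclidean.

**Policy and value function.** A general policy may be randomized and may use the history. A Markov policy is a collection of distributions $\pi_h(\cdot\mid s)$. We write $\mathbf V^\pi$ for the expected total return from $s_1$.

**Scalarized MDP.** For $\theta\in\mathcal B(1)$, take the inner product of each return with $\theta$. The resulting value functions are $V_h^\pi(s;\theta)$, and the optimal ones are $V_h^\star(s;\theta)$.

### 2.1 Reward-free oracles

After exploration, a reward-free solver provides an *oracle*: a family of Markov policies $(\pi_\theta)_{\theta\in\mathcal B(1)}$. The guarantee in [11] is near-optimality from $s_1$. We also consider two stronger guarantees.

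**Definition 1.** An oracle is *$\eta$-accurate under restarts* if, for all $\theta$, all steps $h$ and all roll-in policies $\pi$,
$$\mathbb E_\pi\big[V_h^\star(s_h;\theta)-V_h^{\pi_\theta}(s_h;\theta)\big]\le\eta .$$
It is *exact* if $V_h^{\pi_\theta}(s;\theta)=V_h^\star(s;\theta)$ for all $\theta,h,s$.

### 2.2 Approachability with Markov policies

Let $\mathcal C$ be a closed convex set that meets $\mathcal B(H)$.

**Definition 2.** A *Markov $\epsilon$-solution* is a Markov policy $\sigma$ with
$$\operatorname{dist}(\mathbf V^\sigma,\mathcal C)\le\min_\pi\operatorname{dist}(\mathbf V^\pi,\mathcal C)+\epsilon .$$

A learner receives $\mathcal C$ and the entire oracle, and may run arbitrary policies. Its *overhead* is the number of episodes it runs. Our lower bounds use the attainable target $\mathcal C=\{0\}$. They therefore also apply to the constrained MDP problem of [11], with zero cost.

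## 3 Meta-algorithm for Markov policies

The algorithm fixes one step of the policy at a time. Suppose that $\sigma_1,\dots,\sigma_{h-1}$ have been chosen. We find a good mixture of oracle policies for the remaining steps, and keep only its action distribution at step $h$. The mixture's value is still attainable by some continuation. We do not know that continuation, but the oracle lets us search for another one at step $h+1$.

> **Algorithm 1.** For $h=1,\dots,H$:
>
> 1. Set $y_0=0$. For $t=1,\dots,T$:
>    - Let $\theta^t=y_{t-1}/\|y_{t-1}\|$, or $\theta^t=0$ if $y_{t-1}=0$.
>    - Run one episode, using $\sigma$ before step $h$ and $\pi_{-\theta^t}$ from step $h$ on. Let $\hat v_t$ be its total return.
>    - Set $x_t=\frac1t\sum_{i\le t}\hat v_i$ and $y_t=x_t-\Gamma_{\mathcal C}(x_t)$, where $\Gamma_{\mathcal C}$ is the projection onto $\mathcal C$.
> 2. Set $\sigma_h=\frac1T\sum_{t\le T}(\pi_{-\theta^t})_h$.
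>
> Return $\sigma$.

**Theorem 3.** *Let $\epsilon\in(0,H]$, and let the oracle be $\epsilon/(12H)$-accurate under restarts. For a suitable $T$, Algorithm 1 returns a Markov $\epsilon$-solution with probability at least $2/3$, with overhead*
$$O\Big(\frac{H^4}{\epsilon^2}\log\frac{2H^2}{\epsilon}\Big).$$

Appendix A contains the proof. Its main point is that the sampling errors of the $H$ steps add in squares. Repeating the algorithm and selecting by Monte Carlo evaluation gives confidence $1-\delta$ at a cost polylogarithmic in $1/\delta$.

**Remark 4.** The linear MDP solver of [11] is already accurate under restarts. Its analysis bounds the Bellman error at every state by a nonnegative bonus, and bounds the expected total bonus of every policy. The same bound therefore holds after any roll-in.

## 4 Lower bound on the overhead

Algorithm 1 solves $H$ problems, each to accuracy $\epsilon/\sqrt H$, and shares no data between them. Our main result shows that this apparent waste cannot be avoided.

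**Theorem 5.** *There is an absolute constant $C$ such that, for all $H\ge C$ and $0<\epsilon\le H/2000$, some finite family of VMDPs with common state and action sets has the following properties.*

1. *A single oracle is exact for every member.*
2. *The target $\mathcal C=\{0\}$ is attainable in every member.*
3. *Any learner that returns a Markov $\epsilon$-solution with probability at least $2/3$ on every member has worst-case overhead at least*
$$\frac{H^4}{\epsilon^2}\exp\big(-C\sqrt{\log H\,\log\log H}\big).$$

The learner may know the family and has unlimited computation. The construction uses very large state and action sets, so the theorem concerns overheads that do not depend on their sizes. Its dimension satisfies $\log d\le H^{o(1)}+O(\log(H/\epsilon))$, so the $\log d$ factor in the overhead of [11] does not explain the gap.

The proof, given in Appendix B, has three ingredients.

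**Independence forces passwords.** The history is hidden in the state by a random encoding, so a learned Markov policy acts almost independently at different steps. We build a two-step gadget whose scalarized optima are known in advance. Independent actions can balance it only by correlating with a hidden vector, which encodes certain *passwords*.

**Noise follows the learner.** Passwords sit at the nodes of a layered graph, and playing one unlocks a new part of the graph. There are $H^{1-o(1)}$ layers, each carrying a signal of size about $H^{-1/2}$. We concentrate the noise on the layers where the learner is making progress. Each password then costs $H^{1-o(1)}$ episodes at constant relative accuracy. The learner can divert the noise by making progress in later layers, but the cost of doing so doubles each time.

**Randomization does not hide the signal.** A learner could visit many nodes at random, so that their signals average out. To prevent this, the environment estimates the probability of every node and displays all the signals at once, weighted by the square roots of these estimates. A recursive graph keeps the estimates accurate with only $H^{o(1)}$ steps per layer.

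## 5 Lower bound on the oracle accuracy

Theorem 3 asks more of the oracle than [11] does. Both the restarts and the additional factor of $H$ are needed.

**Theorem 6.** *Let $H\ge4$, $0<\epsilon\le H/2000$ and $N\ge1$. There is a finite family of VMDPs with two actions, dimension $d=\lfloor H/4\rfloor+1$ and attainable target $\{0\}$, with the following properties.*

1. *A single oracle is optimal from $s_1$ and $300\epsilon/H$-accurate under restarts for every member.*
2. *No learner with overhead $N$ returns a Markov $\epsilon$-solution with probability at least $2/3$ on every member.*

The proof is in Appendix C.

## 6 Conclusion

In the reduction from constrained RL to reward-free RL, requiring a Markov policy raises the horizon exponent of the overhead from two to four. It also changes the required oracle accuracy from order $\epsilon$ to order $\epsilon/H$. Our overhead bounds differ by $H^{o(1)}$ and a logarithm. We leave open the best overhead when the dimension or the number of actions is small.

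## A Proof for Section 3

Let $K_h$ be the set of values of all policies that agree with $\sigma$ before step $h$. This set is compact and convex. Put $D_h=\operatorname{dist}(K_h,\mathcal C)\le 2H$. Then $D_1$ is the optimal distance, and $D_{H+1}=\operatorname{dist}(\mathbf V^\sigma,\mathcal C)\ge D_1$.

**Lemma 7.** *Let the oracle be $\eta$-accurate under restarts, and put $\zeta=34H^2(1+\ln T)/T$. Conditionally on the first $h-1$ iterations,*
$$\mathbb E D_{h+1}^2\le(D_h+2\eta)^2+\zeta .$$

*Proof.* Write $D=D_h$, and choose $x^\star\in K_h$ and $c^\star\in\mathcal C$ at distance $D$. Let $v_t\in K_h$ be the mean of $\hat v_t$ given the earlier episodes. Definition 1 gives $\langle\theta^t,v_t\rangle\le\langle\theta^t,x^\star\rangle+\eta$. Hence
$$2\langle y_{t-1},v_t-c^\star\rangle\le2\|y_{t-1}\|(D+\eta)\le\|y_{t-1}\|^2+(D+\eta)^2 .$$
Convexity of $\mathcal C$ gives $t\|y_t\|\le\|(t-1)y_{t-1}+\hat v_t-c^\star\|$. Also $\|\hat v_t-c^\star\|\le4H$. Squaring and writing $b_t=\mathbb E\|y_t\|^2$, we obtain
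$$t\,b_t\le(t-1)b_{t-1}+(D+\eta)^2+16H^2/t .$$
Therefore $b_T\le(D+\eta)^2+16H^2(1+\ln T)/T$.

Let $\bar v=\frac1T\sum_tv_t$. This is the value of a mixture whose action at step $h$, given the history, has law $\sigma_h(\cdot\mid s_h)$. Thus $\bar v\in K_{h+1}\subset K_h$. The martingale average $\xi=x_T-\bar v$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le H^2/T$.

Put $u=\bar v-\Gamma_{\mathcal C}(x_T)=y_T-\xi$, so that $D_{h+1}\le\|u\|$. The vector $y^\star=x^\star-c^\star$ has minimum norm in the convex set $K_h-\mathcal C$, which contains $u$. Hence $\mathbb E\langle y^\star,y_T\rangle=\mathbb E\langle y^\star,u\rangle\ge D^2$, and so $\mathbb E\|y_T-y^\star\|^2\le b_T-D^2$. It follows that
$$\mathbb E\|u\|^2=b_T-2\mathbb E\langle y_T-y^\star,\xi\rangle+\mathbb E\|\xi\|^2\le2b_T-D^2+\frac{2H^2}T\le(D+2\eta)^2+\zeta .\qquad\square$$

*Proof of Theorem 3.* For $a,b\ge0$ we have $\sqrt{(a+b)^2+\zeta}\le\sqrt{a^2+\zeta}+b$. Lemma 7, Minkowski's inequality and induction therefore give
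$$(\mathbb ED_{h+1}^2)^{1/2}\le\sqrt{D_1^2+h\zeta}+2h\eta .$$
Choose $T=O(H^3\epsilon^{-2}\log(2H^2/\epsilon))$ so that $H\zeta\le\epsilon^2/36$. Then $\mathbb E[D_{H+1}-D_1]\le\epsilon/3$, and Markov's inequality applies. The overhead is $HT$. $\square$

## B Proof for Section 4

### B.1 Hiding the history

Fix a finite action set $\mathcal A$ and an integer $H_0\le H/2$. A *tape* is an element of $Z=\mathcal A^{H_0}$. A *payout rule* assigns to each tape a finitely supported random vector $Y\in\mathcal B(1)$. We turn a payout rule into a VMDP as follows.

Identify $Z$ with a cyclic group, and fix a *key* $(e_1,\dots,e_M)\in Z^M$. The state $(i,y)\in[M]\times Z$ represents the tape $y-e_i$. The initial state is any fixed pair.

- At step $h\le H_0$, the return is zero and the action overwrites entry $h$ of the tape. Call the new tape $z$.
- If $h<H_0$, the next state is $(i',z+e_{i'})$ for a fresh uniform index $i'$.
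- If $h=H_0$, we draw $Y$ from the payout rule at $z$. We then enter an absorbing state, labelled $Y$, that returns $Y$ at every step.

Pair states are absorbing with zero return after step $H_0$. Thus $\mathbf V^\pi=(H-H_0)\mathbb E_\pi Y$.

A Markov policy is *blind* if it ignores the state, so that its actions at different steps are independent. For a Markov policy $\pi$, define the blind policy $\pi^\circ$ by $\pi_1^\circ=\pi_1(\cdot\mid s_1)$ and, for $h>1$, by averaging $\pi_h(\cdot\mid i,y)$ over all pairs $(i,y)$.

**Lemma 8.** *Let $M$ be sufficiently large in terms of $H,|\mathcal A|,N,\epsilon$, and let the key be uniform. Suppose that a learner with overhead $N$ returns a Markov policy $\pi$ with $\|\mathbf V^\pi\|\le\epsilon$ with probability at least $2/3$. Then $\|\mathbf V^{\pi^\circ}\|\le2\epsilon$ with probability at least $0.6$.*

*Proof.* Given the tape $z$ at a step $1<h\le H_0$, the policy plays $a$ with probability
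$$\tilde\pi_h(a\mid z)=\frac1M\sum_i\pi_h(a\mid i,z+e_i).$$
The learner sees at most $NH+1$ indices. Given its observations and its output, the key entries at the other indices are independent and uniform. Hence
$$\mathbb E|\tilde\pi_h(a\mid z)-\pi^\circ_h(a)|\le\frac{NH+1}M+\frac1{\sqrt M}.$$
Coupling the two tapes gives $\|\mathbf V^\pi-\mathbf V^{\pi^\circ}\|\le H\sum_{h,z,a}|\tilde\pi_h(a\mid z)-\pi_h^\circ(a)|$. For large $M$ the expectation is at most $\epsilon/15$. Apply Markov's inequality. $\square$

### B.2 Locks

A *lock* of length $n$ is a graph with layers $V_1,\dots,V_n$, followed by a last layer consisting of *accept* and *reject*. The first layer has one node. Each node of $V=\bigcup_tV_t$ has two edges into the next layer, labelled 0 and 1. A *run* is a string $x\in\{0,1\}^n$, identified with its path. Each run comes with positive *noise weights* $\nu_1(x),\dots,\nu_n(x)$ whose sum is at most one.

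A *schedule* is a map $\tau:V\to\{1,2,\dots,\infty\}$. Later, $\tau(v)$ will be the first episode in which the password of $v$ is played. A run, or a prefix of one, is *available at time $k$* if $\tau(v)\le k$ for each node $v$ that it leaves by a 1-edge. For $v\in V_t$, define
$$\lambda_k(v)=\max\Big\{\frac1{n\nu_t(x)}:\ x\text{ is available at time }k\text{ and visits }v\Big\},$$
with $\max\emptyset=0$. This will bound the rate at which information about the password leaks.

Weights $\mu_1,\mu_2,\ldots\ge0$ *pay for* $\tau$ if
$$\sum_{k<\tau(v)}\mu_k\lambda_k(v)\ge1\qquad\text{whenever }\tau(v)<\infty. \tag{1}$$
A lock has *hardness* $\Lambda$ if $\sum_{k'<k}\mu_{k'}\ge\Lambda$ whenever $\mu$ pays for $\tau$ and an accepting run is available at time $k$.

**The tree lock.** Let $\kappa\in(0,1)$, let $W$ divide $J$, and suppose that $\kappa W/2\ge\log_2J+2$. The nodes are the binary strings of length less than $J$, and an edge appends its label. A run accepts if it has at least $\kappa J$ ones.

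Split a run into consecutive *groups* of $W$ positions. A group is a *record* if it has strictly more ones than every later group. There are at most $W+1$ records, so the following weights sum to at most one:
$$\nu_t(x)=\frac1{2J}+\frac{\mathbf 1\{t\text{ lies in a record of }x\}}{4W^2}.$$

**Lemma 9.** *The tree lock has hardness $\kappa J^2/(8W^3)$.*

*Proof.* Let $\mu$ pay for $\tau$. We consider only strings that eventually become available. For such a string $y$, let $A(y)$ be the first time it is available, and put $c(y)=\sum_{k<A(y)}\mu_k$. Extending $y$ cannot decrease $c(y)$.

We have $\lambda_k(y)=0$ for $k<A(y)$, and $\tau(y)\le A(y1)$. So (1) gives
$$\sum_{A(y)\le k<A(y1)}\mu_k\lambda_k(y)\ge1. \tag{2}$$

Put $P=J/(4W^2)$. Let $u$ consist of complete groups, and let $y$ have length at most $W$ and at least $\ell\ge1$ ones. We claim that
$$c(uy)-c(u)\ge\min\{P,2^{\ell-2}\}. \tag{3}$$
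The case $\ell=1$ follows from (2), because $\lambda_k\le2$.

Assume (3) for $\ell$, for all $u$ and $y$. For $\ell+1$, it suffices to treat $y=y'1$, where $y'$ has $\ell$ ones. Apply (2) at the node $uy'$. If $\lambda_k(uy')\le1/P$ throughout the sum, then $c(uy)-c(uy')\ge P$, and we are done.

Otherwise, some run through $uy'$ is available before time $A(uy)$, and its group following $u$ is not a record. That group has at least $\ell$ ones, so a later group $y''$ does too. Let $u'$ be the part of this run before $y''$. Since $u'$ extends $uy'$,
$$c(uy)-c(uy')\ge c(u'y'')-c(u')\ge\min\{P,2^{\ell-2}\}.$$
The induction hypothesis gives the same bound for $c(uy')-c(u)$. Adding the two proves (3).

An accepting run has at least $\kappa J/(2W)$ groups with at least $\kappa W/2$ ones each. By (3), each such group increases $c$ by at least $P$. $\square$

**Products.** Given an outer and an inner lock, replace each outer node by its own copy of the inner lock. Acceptance in the copy leads along the outer 1-edge, and rejection along the 0-edge. A run $x$ then consists of inner runs $x^{(1)},x^{(2)},\dots$, whose outcomes form an outer run $\bar x$. Give position $t$ of $x^{(j)}$ the noise weight $\nu_j^{\rm out}(\bar x)\,\nu_t^{\rm in}(x^{(j)})$.

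**Lemma 10.** *If the two locks have hardness $\Lambda_{\rm out}$ and $\Lambda_{\rm in}>0$, their product has hardness $\Lambda_{\rm out}\Lambda_{\rm in}$.*

*Proof.* Let $\mu$ pay for a schedule $\tau$ on the product. For an outer node $u$, let $\tau^{\rm out}(u)$ be the first time that its copy, viewed alone, has an available accepting run. If a product run is available, so are its outer run and all its inner runs. Hence, for a node $v$ of the copy at $u$,
$$\lambda_k(u,v)\le\lambda_k^{\rm out}(u)\,\lambda_k^{u}(v),$$
where $\lambda^u$ is computed within that copy.

The weights $\mu_k\lambda_k^{\rm out}(u)$ therefore pay for the schedule on the copy. This gives $\sum_{k<\tau^{\rm out}(u)}\mu_k\lambda^{\rm out}_k(u)\ge\Lambda_{\rm in}$ whenever $\tau^{\rm out}(u)<\infty$. Thus $\mu/\Lambda_{\rm in}$ pays for $\tau^{\rm out}$, and the hardness of the outer lock finishes the proof. $\square$

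From now on we use the $r$-fold product of the tree lock, with
$$\kappa=10^{-5}/r,\qquad n=J^r,\qquad\Lambda=n^2\Big(\frac{\kappa}{8W^3}\Big)^r,\qquad L=25rJ .$$
By induction on the number of factors, the fraction of ones in a rejecting run is at most $r\kappa=10^{-5}$.

Numbers $p(v)\in[0,1]$, called *gates*, define a random run that leaves $v$ by its 1-edge with probability $p(v)$. Let $\omega(v)$ be the probability that this run visits $v$.

**Lemma 11.** *Let the gates be random and independent across layers, with means $\bar p(v)$ and variances at most $\bar p(v)(1-\bar p(v))/L$. Let $\bar\omega$ be the visit probabilities under $\bar p$. Then, for every $t$,*
$$\mathbb E\sum_{v\in V_t}\sqrt{\omega(v)\bar\omega(v)}\ge\frac{49}{50}.$$

*Proof.* First consider any lock with such gates. Let $q$ and $\bar q$ be its acceptance probabilities under $p$ and $\bar p$. Independence across layers gives $\mathbb E\omega=\bar\omega$ and $\mathbb Eq=\bar q$.

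Let $\Delta(v)$ be the acceptance probability under $\bar p$ from the 1-successor of $v$, minus that from the 0-successor. Replacing the gates one layer at a time gives
$$q-\bar q=\sum_t\sum_{v\in V_t}\omega(v)\,(p(v)-\bar p(v))\,\Delta(v).$$
The inner sums are martingale differences. On $V_t$, the vector $\omega$ is a probability distribution independent of the gates of that layer. By Jensen's inequality,
$$\operatorname{Var}q\le\frac1L\sum_v\bar\omega(v)\bar p(v)(1-\bar p(v))\Delta(v)^2=\frac{\bar q(1-\bar q)}L .$$
The equality is the law of total variance for the acceptance indicator under $\bar p$.

For $0<\bar q<1$ we have
$$\mathbb E\sqrt{q\bar q}=\bar q-\tfrac12\mathbb E(\sqrt q-\sqrt{\bar q})^2\ge\bar q-\frac{\operatorname{Var}q}{2\bar q},$$
and likewise for $1-q$. Hence
$$\mathbb E\sqrt{q\bar q}+\mathbb E\sqrt{(1-q)(1-\bar q)}\ge1-\frac1{2L}. \tag{4}$$
This is trivial when $\bar q\in\{0,1\}$.

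A node of the product lock is an $r$-tuple of binary strings, whose lengths are determined by its layer. Concatenate them, outermost first, to get at most $rJ$ bits. Each bit is the outcome of a sub-lock, possibly a single node, that is determined by the preceding bits. These sub-locks occupy disjoint sets of layers.

Thus $\omega(v)$ is a product of independent factors of the form $q$ or $1-q$, one for each bit. Sum over the bits from last to first, applying (4) each time. The result is at least $(1-1/(2L))^{rJ}\ge49/50$. $\square$

### B.3 The hard instance

Set $\gamma=1/400$ and $\alpha=1000\epsilon/H\le1/2$.

**Passwords.** Let $E=\bigoplus_{v\in V}\mathbb R^m$, and write $a_v$ for block $v$ of a vector $a\in E$. The password of $v$ is a sign vector $s_v\in\{\pm1\}^m$. Let $z_v\in E$ equal $s_v/\sqrt m$ in block $v$ and zero elsewhere. A vector $a$ *hits* $v$ if $|\langle a,z_v\rangle|>\gamma\|a_v\|$.

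Given gates in $\{0,1/L,\dots,1\}$, the *signal* of layer $t$ is the unit vector
$$\psi_t=\sum_{v\in V_t}\sqrt{\omega(v)}\,z_v .$$
It depends only on the gates of earlier layers.

**Actions.** Let $U$ be a finite symmetric $1/2$-net of the unit sphere of $E$ that contains every possible signal, for all passwords and gates. Call two unit vectors equivalent if their inner products order the finite set $U\cup\frac14(U+3U)$ in the same way, including ties. The action set $\mathcal A$ has one representative of each class.

For $\theta\in\mathcal A$, let $b(\theta)$ be a fixed maximizer of $\langle\theta,\cdot\rangle$ over $U$. The net property gives $\langle\theta,b(\theta)\rangle\ge7/8$.

**Gadgets.** The tape has length $H_0=2nL$. It consists of $L$ consecutive two-step *gadgets* for each layer, in the order of the layers. Suppose that gadget $g$ of layer $t$ receives actions $\theta,\theta'$. Put $a=b(\theta)$ and $a'=b(\theta')$, and define
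$$F_g=\begin{cases}a&\text{if }\langle\theta',a\rangle>\langle\theta',\frac14(\psi_t+3a')\rangle,\\[2pt]\frac14(\psi_t+3a')&\text{otherwise.}\end{cases}$$
The gadget hits $v\in V_t$ if $a$ or $a'$ does. The gate $p(v)$ is the fraction of the gadgets of layer $t$ that hit $v$.

**Payout.** Once the tape is complete, let $x$ be the random run defined by its gates. For $v\in V_t$, set
$$\rho(v)^2=\omega(v)+n\,\mathbb E_x\big[\nu_t(x)\mathbf 1\{x\text{ visits }v\}\big],\qquad\beta(v)=\frac{\alpha\sqrt{\omega(v)}}{\rho(v)}\le\frac12,$$
with $\beta(v)=0$ if $\omega(v)=0$.

For each gadget $g$ of layer $t$, each $v\in V_t$ and each $i\in[m]$, draw an independent sign $\xi_{g,v,i}$ with mean $\beta(v)s_{v,i}$. Let $\tilde\psi_g\in E$ have coordinates $\rho(v)\xi_{g,v,i}/(\alpha\sqrt m)$ in these blocks and zero elsewhere. Its mean is $\psi_t$.

Put $\tilde F_g=a$ in the first case of the definition of $F_g$, and $\tilde F_g=\frac14(\tilde\psi_g+3a')$ in the second. The payout is the concatenation
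$$Y=\frac{\alpha}{\sqrt{nL}}(\tilde F_g)_g,\qquad\text{so that}\qquad\mathbb E[Y\mid\text{tape}]=\frac\alpha{\sqrt{nL}}(F_g)_g. \tag{5}$$
Since $\sum_v\rho(v)^2\le2n$, we have $\|Y\|\le\alpha+\sqrt2/4\le1$.

The hard family consists of the VMDPs of Section B.1 for all passwords and keys. Their common state set includes every possible payout.

**Lemma 12.** *A single oracle is exact for the whole family, and $0$ is attainable in every member.*

*Proof.* For a preference $(\theta_g)_g$, the oracle plays the representative of $\theta_g/\|\theta_g\|$ at both steps of gadget $g$. If $\theta_g=0$, it plays any fixed action. By (5), the objective is proportional to $\sum_g\langle\theta_g,F_g\rangle$. We check that, from any state, the oracle maximizes every term.

- A completed gadget cannot be changed.
- In a half-completed gadget, $a$ and $\psi_t$ are fixed. All possible outputs lie in $\{a\}\cup\frac14(\psi_t+3U)$, and the oracle selects a best point of this set.
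- In a gadget not yet started, all possible outputs lie in $\operatorname{conv}U$. The oracle attains $\max_{u\in U}\langle\theta_g,u\rangle$, whatever the signal is.

Finally, fix $u\in U$. Always playing the representative of $u$ gives $F_g=u$ for all $g$. The equal mixture of this policy and the one for $-u$ has value zero. $\square$

### B.4 A solution opens the lock

**Lemma 13.** *Fix the passwords and a blind policy with $\|\mathbf V^\pi\|\le2\epsilon$. With probability at least $10^{-5}$, the gates of one episode of $\pi$ give positive probability to an accepting run.*

*Proof.* Each gate is an average of $L$ independent indicators, and different layers use independent actions. So Lemma 11 applies.

Fix a gadget $g$ of layer $t$, and define
$$\bar\psi=\sum_{v\in V_t}\sqrt{\bar\omega(v)}\,z_v,\qquad f_g=\|\mathbb EF_g\|,\qquad\chi_g=\sum_{v\in V_t}\bar\omega(v)\Pr(g\text{ hits }v).$$
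Let $G$ be the event that the second case defines $F_g$.

We first show that $G$ has constant probability when $f_g$ is small. Outside $G$, we have $F_g=a$ and $\langle\theta',a\rangle>\frac14(-1+\frac{21}8)>\frac25$. Since $a$ and $\theta'$ are independent,
$$\tfrac25-\tfrac75\Pr(G)\le\mathbb E\langle\theta',a\rangle\le\|\mathbb Ea\|\le f_g+2\Pr(G).$$
Thus $\Pr(G)\ge1/10-f_g$.

Next, the Cauchy–Schwarz inequality gives
$$\mathbb E|\langle\bar\psi,a\rangle|\le\mathbb E\sum_{v\in V_t}\sqrt{\bar\omega(v)}\,\|a_v\|\,\big(\gamma+\mathbf 1\{a\text{ hits }v\}\big)\le\gamma+\sqrt{\chi_g}.$$
The same bound holds for $a'$. Since $\langle\bar\psi,\psi_t\rangle\le1$, Lemma 11 gives $\mathbb E[\mathbf 1_G\langle\bar\psi,\psi_t\rangle]\ge\Pr(G)-1/50$. Therefore
$$f_g\ge\mathbb E\langle\bar\psi,F_g\rangle\ge\tfrac14(0.08-f_g)-2\gamma-2\sqrt{\chi_g},$$
that is, $2\sqrt{\chi_g}\ge0.015-1.25f_g$.

By (5) and $H-H_0\ge H/2$, the average of $f_g$ over all gadgets is at most $4\epsilon/(H\alpha)=1/250$. Hence the average of $\chi_g$ is at least $0.005^2=2.5\cdot10^{-5}$.

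This average is the expected fraction of ones in a run with gates $\bar p$. Rejecting runs have fraction at most $10^{-5}$, so the acceptance probability $\bar q$ is at least $10^{-5}$. Finally, $\Pr(q>0)\ge\mathbb Eq=\bar q$. $\square$

### B.5 Passwords are learned slowly

Draw the passwords independently and uniformly, and let a learner play $N+1$ episodes. Let $\tau(v)$ be the first episode with $p(v)>0$, or $\infty$ if there is none. Write $\beta_k(v)$ for the value of $\beta(v)$ in episode $k$.

**Lemma 14.** *For some $m=O((N+1)H|V|)$, with probability at least $1-10^{-6}$, every node with $\tau(v)<\infty$ satisfies*
$$\sum_{k<\tau(v)}\beta_k(v)^2>\frac{\gamma^2}{4L}.$$

*Proof.* Treat the key and the state indices as internal randomness of the learner. In each episode the learner then chooses a tape and receives a payout. We reveal more than the payout: all the signs $\xi$, together with *side bits* recording the case used by each gadget and the nodes it hits. There are at most $H|V|$ side bits per episode. The side bits determine all the gates, and the tape, side bits and signs determine $Y$.

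Fix $v$ and $k\le N+1$, and condition on the other passwords. Let $\mathcal E$ be the event that
$$\sum_{j<k}\beta_j(v)^2\le\frac{\gamma^2}{4L}$$
and one of the $2L$ vectors played in the layer of $v$ in episode $k$ hits $v$. Let $\mathbb P$ be the joint law of $s_v$, the first $k-1$ episodes and the $k$th tape.

Define a second law $\mathbb Q$ by replacing all side bits, and all signs belonging to $v$, with fair coins. Under $\mathbb Q$, the gates and the numbers $\beta$ are computed from the side bits, and the other signs are drawn as before. The learner's strategy is extended arbitrarily to impossible histories.

Under $\mathbb Q$, the tapes are independent of $s_v$. Hoeffding's inequality therefore gives $\mathbb Q(\mathcal E)\le4Le^{-\gamma^2m/2}$. Moreover,
$$\frac{d\mathbb P}{d\mathbb Q}\le2^{NH|V|}R,\qquad R=\prod_{j<k}\prod_{g,i}\big(1+\beta_j(v)s_{v,i}\,\xi^{(j)}_{g,v,i}\big).$$

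Each episode contributes $Lm$ factors to $R$. Under $\mathbb Q$, given $s_v$, the past and that episode's side bits, these factors are independent with second moment $1+\beta_j(v)^2$. Iterated conditioning gives
$$\mathbb E_{\mathbb Q}\Big[R^2\exp\Big(-Lm\sum_{j<k}\beta_j(v)^2\Big)\Big]\le1 .$$
Thus $\mathbb E_{\mathbb Q}[R^2\mathbf 1_{\mathcal E}]\le e^{\gamma^2m/4}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le2^{NH|V|}\cdot2\sqrt L\,e^{-\gamma^2m/8}.$$
A union bound over $v$ and $k$ proves the lemma. $\square$

### B.6 Proof of Theorem 5

**Parameters.** Set
$$r=\Big\lceil\sqrt{\log H/\log\log H}\Big\rceil,\qquad W=\big\lceil2(\log_2H+2)/\kappa\big\rceil,\qquad X=\Big(\frac H{100r}\Big)^{1/(r+1)}.$$
Then $W=O(\log^2H)$, and $X\ge W$ for large $H$. Let $J$ be the largest multiple of $W$ not exceeding $X$, so that $J\ge X/2$. The condition on the tree lock holds, and
$$\frac H{2^{r+3}}\le nL\le\frac H4,\qquad\log L=O\big(\sqrt{\log H\log\log H}\big).$$
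In particular, $H_0\le H/2$.

Put $N_0=\Lambda\gamma^2/(4L\alpha^2)$, and let $N$ be the largest integer smaller than $N_0$. Choose $m$ by Lemma 14, and then $M$ by Lemma 8. Lemma 12 proves parts 1 and 2 of the theorem.

**No learner succeeds with $N$ episodes.** Suppose that one does, and run it with uniform passwords and key. Pad it to exactly $N$ episodes, and append one episode of $\pi^\circ$, where $\pi$ is its output.

A run that has positive probability under the gates of episode $k$ is available at time $k$. By Lemmas 8 and 13, an accepting run is therefore available at time $N+1$ with probability at least $6\cdot10^{-6}$. So there is an outcome on which both this event and the conclusion of Lemma 14 hold. Fix such an outcome.

For $v\in V_t$ with $\omega(v)>0$ in episode $k$,
$$\beta_k(v)^2\le\frac{\alpha^2}{n\,\mathbb E_x[\nu_t(x)\mid x\text{ visits }v]}\le\alpha^2\lambda_k(v).$$
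The bound $\beta_k(v)^2\le\alpha^2\lambda_k(v)$ is trivial when $\omega(v)=0$. By Lemma 14, the constant weights $\mu_k=4L\alpha^2/\gamma^2$ pay for $\tau$. The hardness of the lock now gives $4NL\alpha^2/\gamma^2\ge\Lambda$. This says $N\ge N_0$, a contradiction.

**Size of the bound.** Substituting the parameters gives
$$N_0=\Omega\Big(\frac{H^2}{\epsilon^2}\cdot\frac{n^2}L\Big(\frac\kappa{8W^3}\Big)^r\Big)\ge\frac{H^4}{\epsilon^2}\cdot\frac1{L^3(\log H)^{O(r)}}=\frac{H^4}{\epsilon^2}\,e^{-O(\sqrt{\log H\log\log H})}.$$
This proves part 3. Finally, $|V|\le2^{rJ}$ and $d=nLm|V|$, which gives the bound on $\log d$ stated in Section 4. $\square$

## C Proof for Section 5

*Proof of Theorem 6.* Put $n=\lfloor H/4\rfloor\ge H/8$ and $\eta=300\epsilon/H\le1$. We use the construction of Section B.1, with actions $\pm1$ and all possible keys. The tape is $(a_1,a_1',\dots,a_n,a_n')$, and the payout is
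$$Y=\frac12\Big(\frac{a_1}{\sqrt n},\dots,\frac{a_n}{\sqrt n},\ \frac\eta H\sum_{j=1}^n\mathbf 1\{a_j\ne a_j'\}\Big)\in\mathcal B(1).$$
The equal mixture of the two constant policies has value zero.

For a preference $\theta$, the oracle plays $\operatorname{sign}\theta_j$ at step $2j-1$, with $\operatorname{sign}0=1$. At step $2j$ it plays $-\operatorname{sign}\theta_j$ if $\theta_{n+1}>0$, and $\operatorname{sign}\theta_j$ otherwise. This is optimal from every odd step. From step $2j$, only the $j$th indicator can be suboptimal, which costs at most $\eta$. This proves part 1.

Suppose that a blind policy has $\|\mathbf V^\pi\|\le2\epsilon$. The first $n$ coordinates give
$$\frac1n\sum_j|\mathbb Ea_j|\le\frac{8\epsilon}H\le\frac12 .$$
By independence, $\Pr(a_j\ne a_j')\ge(1-|\mathbb Ea_j|)/2$. The last coordinate of $\mathbf V^\pi$ is therefore at least
$$\frac H2\cdot\frac\eta{2H}\cdot\frac n4\ge\frac{\eta H}{128}>2\epsilon,$$
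a contradiction. No such blind policy exists, so Lemma 8 proves part 2 for sufficiently large $M$. $\square$
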